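# A SHORT PROOF OF THE CONVERGENCE OF BOUND IMPROVING SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note is concerned with the convergence theorem of Bárcia and Coelho (1987) for the bound improving sequence algorithm. The theorem applies to continuous problems on a compact set, when the objective takes finitely many values and its level sets satisfy a convex hull condition (A). We prove it by a direct induction, which also gives a sharp bound on the number of iterations. It is then shown that if the objective takes infinitely many values, (A) still ensures convergence in the limit.

## 1. INTRODUCTION

This note gives a short proof of the main result of Bárcia and Coelho (1987), their Theorem 7, together with the finite termination asserted in their Theorem 9. The hypotheses are theirs: a compact ground set, continuous data, finitely many objective values, and assumption (A) below. The proof rests on one observation. Under (A), a single small multiplier lifts the Lagrangean above the lowest remaining objective value, unless that value is already optimal. Each iteration therefore discards at least one value until the optimum is reached.

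Section 2 describes the algorithm and contains the whole proof. Section 3, on which that proof does not depend, removes the finiteness hypothesis and shows that (A) is necessary for convergence from every initial bound. Section 4 compares the argument with the original one.

## 2. CONVERGENCE OF THE BOUND IMPROVING SEQUENCE ALGORITHM

A finite sequence of increasingly strong duals for integer programs was constructed by Bell and Shapiro (1977). The bound improving sequence algorithm (BISA), which strengthens the dual by imposing the current bound on the objective, is due to Bárcia (1984, 1985, 1987). Bárcia and Coelho (1987) extended it to nonlinear problems, and theirs is the simplest earlier proof of the general theorem known to us. Objective cuts also drive the method of Li, Wang and Sun (2007) for separable integer and polynomial 0-1 problems.

The problem to be solved is

$$
\text{(P)}\qquad z^*=\min\{f(x): g(x)\le 0,\ x\in X\},
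$$

where $X\subset\mathbb R^n$ is compact and $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ are continuous. We suppose (P) feasible and fix an optimal solution $x^*$. Inequalities between vectors are componentwise.

For $l\le z^*$ and $u\ge0$ put

$$
w(u,l)=\min\{f(x)+u\cdot g(x): x\in X,\ f(x)\ge l\}.
$$

The minimum is attained, being taken over a compact set that contains $x^*$. Starting from any $l_0\le z^*$, BISA computes

$$
l_{k+1}=F(l_k),\qquad F(l)=\sup_{u\ge0}w(u,l). \tag{1}
$$

We write a supremum so as not to presume that an optimal multiplier exists. Taking $u=0$ gives $F(l)\ge l$, and taking $x=x^*$ gives $F(l)\le z^*$. Hence the sequence is well defined and

$$
l_k\le l_{k+1}\le z^*\qquad\text{for all }k. \tag{2}
$$

Let $L(y)=\{x\in X:f(x)=y\}$ and $G(y)=g(L(y))$. Both sets are compact. The assumption of Bárcia and Coelho is the following.

**(A)** For each $y\in f(X)$ with $y<z^*$: if $\operatorname{Conv}G(y)$ contains a vector $\le0$, then so does $G(y)$.

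We need one classical fact, which for finite sets is the alternative of Ville (1938). We include the usual nearest point proof (cf. von Neumann and Morgenstern, 1944, §16). It uses the compactness of the convex hull of a compact subset of $\mathbb R^d$ (Rockafellar, 1970, Theorem 17.2).

**Theorem 1:** Let $G\subset\mathbb R^d$ be nonempty and compact. If $\operatorname{Conv}G$ contains no vector $\le0$, there is $u\ge0$ with $u\cdot p>0$ for all $p\in G$.

**Proof:** The set $D=\operatorname{Conv}G+\mathbb R^d_+$ is closed and convex, and $0\notin D$. Let $u$ be its shortest vector. Then $u\ge0$, since raising a negative component to zero would give a shorter vector of $D$. For $p\in G$ and $0<t\le1$ we have $|u+t(p-u)|^2\ge|u|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $u\cdot p\ge|u|^2>0$. ∎

The main result follows.

**Theorem 2:** Suppose that $f(X)$ is finite and (A) holds. Let $y_0<y_1<\dots<y_N=z^*$ be the elements of $f(X)$ in $[l_0,z^*]$. Then $l_k=z^*$ for all $k\ge N+1$.

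**Proof:** We show by induction on $k=0,\dots,N$ that

$$
x\in X,\ f(x)\ge l_k\quad\Longrightarrow\quad f(x)\ge y_k. \tag{3}
$$

For $k=0$ this is the definition of $y_0$. Assume (3) for some $k<N$.

Since $y_k<z^*$, no point of $L(y_k)$ is feasible, so $G(y_k)$ contains no vector $\le0$. By (A) and Theorem 1 there is $u\ge0$ with $u\cdot g>0$ on $L(y_k)$. As $g$ is bounded on $X$, we may multiply $u$ by a small positive number so that also

$$
|u\cdot g(x)|<y_{k+1}-y_k\qquad\text{for all }x\in X.
$$

Let $x$ attain $w(u,l_k)$. By (3), either $f(x)=y_k$, in which case $u\cdot g(x)>0$, or $f(x)\ge y_{k+1}$, in which case $u\cdot g(x)>y_k-y_{k+1}$. In both cases

$$
l_{k+1}\ \ge\ f(x)+u\cdot g(x)\ >\ y_k .
$$

The next value of $f$ above $y_k$ is $y_{k+1}$, so (3) holds for $k+1$.

Finally, (3) for $k=N$ gives $l_{N+1}\ge w(0,l_N)\ge z^*$, and (2) completes the proof. ∎

This establishes Theorems 7 and 9 of Bárcia and Coelho. Their Theorem 8, that some solution of the subproblem $w(0,z^*)$ is optimal for (P), is immediate, since $x^*$ is such a solution.

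The count $N+1$ cannot be lowered. For $N\ge1$ take $X=\{0,1,\dots,N\}$, $f(x)=x$ and $l_0=0$, with $g(j)=1$ for $j<N$ and $g(N)=-N$. The level sets are single points, so (A) holds, and $z^*=N$. If $j\in X$ and $j-1<l\le j<N$, then

$$
F(l)=\max_{u\ge0}\min\{j+u,\ N-Nu\}=j+\frac{N-j}{N+1}\in(j,j+1).
$$

Thus $k-1<l_k<k$ for $1\le k\le N$, and in particular $l_N<z^*$.

## 3. PROBLEMS WITH INFINITELY MANY OBJECTIVE VALUES

In this section $X$ is still compact and $f$, $g$ are still continuous, but $f(X)$ may be infinite. There may then be no gap between objective values. We compensate by applying Theorem 1 to the objective and the constraints together.

**Theorem 3:** The sequence (1) converges to $z^*$ for every $l_0\le z^*$ if and only if (A) holds.

**Proof:** Assume (A). By (2) the sequence has a limit $l\le z^*$. Suppose $l<z^*$, and consider the nonempty compact sets

$$
S=\{x\in X:f(x)\ge l\},\qquad H=\{(f(x)-l,\ g(x)):x\in S\}.
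$$

If a convex combination of points of $H$ were $\le0$, its first component would force all the weight onto points with $f(x)=l$. Then (A) would give a feasible point of value $l<z^*$, which is impossible.

Theorem 1 therefore gives $(a,u)\ge0$ with $a(f-l)+u\cdot g>0$ on $S$. Rescale so that $a\le1$. Since $f-l\ge0$ on $S$, it follows that $f+u\cdot g>l$ on $S$. Hence $f<l$ on the compact set

$$
C=\{x\in X:f(x)+u\cdot g(x)\le l\},
$$

and so $f<l_k$ on $C$ for some $k$. A point attaining $w(u,l_k)$ then lies outside $C$. This gives $l_{k+1}>l$, a contradiction.

Conversely, suppose (A) fails at some $y<z^*$. Then some convex combination $p=\sum_i\lambda_i g(x_i)$ with $x_i\in L(y)$ satisfies $p\le0$. For every $u\ge0$,

$$
w(u,y)\le\sum_i\lambda_i\bigl(f(x_i)+u\cdot g(x_i)\bigr)=y+u\cdot p\le y .
$$

So $F(y)=y$, and the sequence started at $l_0=y$ never moves. ∎

## 4. CONCLUSIONS

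The original proof shows that $F$ is a semicontinuous step function, that the limit of the bounds is a fixed point of $F$, and that $u=0$ is an optimal multiplier at every fixed point. It then excludes fixed points below $z^*$ by means of the subdifferential of $w$ at $u=0$, a description of the ascent directions, and duality for an auxiliary program. Finite termination is deduced afterwards.

The idea that (A) allows an ascent from $u=0$ belongs to that proof, where it appears in contrapositive form. Here the ascent is carried out explicitly, with a step determined by the gap to the next objective value. The fixed point analysis and the subdifferential calculus are then unnecessary, and duality is reduced to the nearest point argument of Theorem 1. One induction gives convergence, finite termination and the iteration bound.

The iteration bound and Theorem 3 do not appear in Bárcia and Coelho (1987). We have not examined the full texts of the papers on the linear case, and claim no priority for these two additions in that case.
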